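# The Cost of Learning Projections for Monotone Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned projection lets a global monotone solver handle a new instance without evaluating its constraints. Guarantees for the solver require accuracy in every direction, and the classical bounds on learning are discouraging: a monotone function of $k$ parameters can require $2^{\Omega(\sqrt k)}$ examples. We show that this barrier disappears if we compete only with decisions that stay feasible when all variables and parameters increase by $\varepsilon$. Consider arbitrary constraints on the unit cube that are increasing in $n$ decision variables and $k$ instance parameters, and let $D=\varepsilon^{-1}(n\log(1/\varepsilon)+\log(1/\eta))$. From uniformly random feasibility labels, we learn a radial inverse in time $e^{O(D)}k\log(2k)+e^{O(D^2)}$. On all but an $\eta$ fraction of instances, its feasible set lies inside the true one and contains every such robust decision. No smoothness, convexity or sparsity is assumed. The exponent $D^2$ is optimal for statistical query algorithms: for $n\ge2$, small $\varepsilon,\eta$ and $k\ge e^{CD}$, they need complexity $e^{\Omega(D^2)}$ even to optimise one fixed linear objective.

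## 1 Introduction

The Polyblock Outer Approximation (POA) algorithm solves non-convex monotone problems globally by projecting points along rays onto the feasible region (Tuy, 2000). Rashwan et al. (2026) proposed to learn the scalar that determines this projection, the *radial inverse*. They train one model on random samples from a parameterised family of constraints and apply it to unseen instances. Their error analysis starts from a model that is uniformly accurate over directions. It leaves open when such a model can be learned, and at what cost.

There are two obstacles. First, an instance may have many parameters even when it has few decision variables. Monotone functions of $k$ variables can be learned to constant error in time $2^{\tilde O(\sqrt k)}$ (Bshouty and Tamon, 1996; Harms and Yoshida, 2022), and $2^{\Omega(\sqrt k)}$ examples are necessary (Blais et al., 2015). Second, small average error does not suffice for optimisation (Balkanski et al., 2017). A solver can exploit a single misclassified cell of volume $\varepsilon^n$, so the error must be exponentially small in $n$.

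The usual way around the first obstacle is to bound the total influence. A Boolean function of influence $I$ is $\eta$-close to a function of $2^{O(I/\eta)}$ coordinates (Friedgut, 1998). If it is monotone, it can be learned in time $\mathrm{poly}(k)\,2^{O(I^2/\eta^2)}$ (O'Donnell and Servedio, 2007), and Biau (2026) gives a counterpart for regression. Related results separate two sets using few coordinates, in graph powers (Dinur et al., 2008) and when the sets are at positive $\ell_\infty$ distance (Austin, 2016). The influence-based algorithms, however, cost an exponential in $1/\eta$. At the accuracy that a solver needs, this is doubly exponential in $n$.

We overcome both obstacles with a relaxation that monotone solvers already use to guarantee termination: the answer must be feasible, but is compared only with an eroded feasible set (Rashwan, 2026). We apply the erosion to the parameters as well as the decisions. Under uniform sampling, every monotone family then becomes learnable in time nearly linear in $k$, whatever its influence.

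We also prove a matching bound in the statistical query (SQ) model of Kearns (1998), which covers methods based on approximate moments or approximate population gradients. Superpolynomial SQ bounds are known for monotone formulas (Feldman et al., 2011), monotone DNF (Foroughmand-Araabi and Goliaei, 2026) and agnostic monotone learning (Dachman-Soled et al., 2015). These concern classification without slack. Our bound holds with slack and exact monotone labels, and gives the joint dependence of the exponent on $n$, $\varepsilon$ and $\eta$.

### 1.1 Contributions

- We learn projections for arbitrary constraints that are increasing in decisions and parameters, from uniform examples, in time $e^{O(D)}k\log(2k)+e^{O(D^2)}$ (Theorem 1). On all but an $\eta$ fraction of instances, one model gives feasibility and $\varepsilon$-relaxed global optimality for every increasing objective.
- We show that a normal set's erosion by $\delta$ can be separated from its complement, up to measure $O(\eta)$, by a polynomial of degree $O(\Delta)$ in the binary digits of $e^{O(\Delta)}$ coordinates, where $\Delta=\delta^{-1}\log(1/\eta)$ (Propositions 2 and 3). The main tool is a dimension-free inequality for random upward jumps.
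- We prove an $e^{\Omega(D^2)}$ SQ lower bound for $n\ge2$, small $\varepsilon,\eta$ and $k\ge e^{CD}$ (Theorem 2).

## 2 Preliminaries

### 2.1 Monotone optimisation

**Notation.** Vectors are ordered coordinatewise, $\wedge$ is the coordinatewise minimum, $\mathbf 1$ is the all-ones vector, and $a_+=\max(a,0)$. Monotonicity is meant in the weak sense, and Lipschitz constants refer to $\ell_\infty$. We write $\mu$ for the uniform measure on the cube under consideration. The letters $c,C$ denote positive absolute constants.

**Normal sets and radial inverses.** A set is *normal* if it contains $[0,u]$ whenever it contains $u$. Normal sets are Lebesgue measurable. The radial inverse of a normal set $S$ is $\rho_S(x)=\inf\{r>0:x/r\in S\}$, and for compact $S$ the monotone projection of $x\ne0$ is $x/\rho_S(x)$. A finite set $V$ of positive vertices generates the *polyblock* $P_V=\bigcup_{v\in V}[0,v]$, whose radial inverse is

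$$\rho_{P_V}(x)=\min_{v\in V}\max_{i}x_i/v_i .$$

**Parameterised problems.** Let the functions $g_i(x,z)$ be increasing in the decision $x\in[0,1]^n$ and the instance $z\in[0,1]^k$. Upper bounds on the $g_i$ define a normal set $\mathcal G\subseteq[0,1]^{n+k}$, and we assume nothing else about this set. The feasible set of instance $z$ and its erosion are

$$\mathcal G_z=\{x:(x,z)\in\mathcal G\},\qquad \mathcal G_z^\varepsilon=\{x\ge0:x+\varepsilon\mathbf 1\in\mathcal G_{z^\varepsilon}\},$$

where $z^\varepsilon=(z+\varepsilon\mathbf 1)\wedge\mathbf 1$.

### 2.2 Learning monotone constraints

**Examples and models.** An example is a uniform point $(x,z)$, labelled $1$ if it lies outside $\mathcal G$ and $0$ otherwise. A *projection model* assigns to each $z$ a finite set $V(z)\subset(0,1]^n$, and hence the exact radial inverse $\rho_{P_{V(z)}}$. The model is *$(\varepsilon,\eta)$-accurate* if

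$$\mathcal G_z^\varepsilon\subseteq P_{V(z)}\subseteq\mathcal G_z \tag{2.1}$$

for all $z$ outside a set of measure at most $\eta$. Running time counts arithmetic operations and the coordinates read from examples.

**Statistical queries.** A query is a $[-1,1]$-valued function of an example, together with a tolerance. The oracle may return any number within that tolerance of its expectation. An algorithm has *SQ complexity* at most $Q$ if it makes at most $Q$ adaptive queries, each with tolerance at least $1/Q$.

## 3 Estimating projections from random examples

Throughout, let

$$D=\frac{n\log(1/\varepsilon)+\log(1/\eta)}{\varepsilon}.$$

**Theorem 1 (Learning projections).** *Let $n,k\ge1$ and $\varepsilon,\eta\in(0,1/4]$. There is an algorithm which, for every normal $\mathcal G\subseteq[0,1]^{n+k}$, returns an $(\varepsilon,\eta)$-accurate model with probability at least $9/10$. It uses*

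$$e^{CD}\log(2k)+e^{CD^2}\ \text{ examples}\qquad\text{and}\qquad e^{CD}k\log(2k)+e^{CD^2}\ \text{ time}.$$

*The set $V(z)$ depends on at most $e^{CD}$ parameters, has at most $(8/\varepsilon)^n$ vertices, and can be computed in time $e^{CD^2}$. The algorithm can also be implemented with SQ complexity $k+e^{CD^2}$.*

### 3.1 From learned projections to near-optimal solutions

Suppose that (2.1) holds. Let $f$ be any increasing objective, and let $\mathcal H$ be any known upward-closed set that meets $\mathcal G_z^\varepsilon$. Each point of $P_{V(z)}\cap\mathcal H$ lies below a vertex in $\mathcal H$. The best such vertex $\hat x$ therefore solves the learned problem, and

$$\hat x\in\mathcal G_z\cap\mathcal H,\qquad f(\hat x)\ge f(x)\quad\text{for all }x\in\mathcal G_z^\varepsilon\cap\mathcal H .$$

The exceptional instances do not depend on $f$ or $\mathcal H$.

The slack in $z$ can often be absorbed into $x$. For example, let $g$ be a polynomial in $x$ with no constant term and with coefficients $1+z_1,\dots,1+z_k$. Then $g(x/(1+\varepsilon),z^\varepsilon)\le g(x,z)$. Hence every feasible $x\ge2\varepsilon\mathbf 1$ has $x-2\varepsilon\mathbf 1\in\mathcal G_z^\varepsilon$.

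### 3.2 Projections in high dimension

Treating a ray as an instance gives a result for a single constraint in many variables. The sampler below multiplies a random point by a common random scale, as in the experiments of Rashwan et al. (2026).

**Corollary 1 (Projection along most rays).** *Let $S\subseteq\mathbb R_+^k$ be non-empty and normal, and put $\alpha=\min(1,1/\rho_S)$. Suppose that we observe $(s,\omega,1[s\omega\notin S])$, with $s\in[0,1]$ and $\omega\in[1/2,1]^k$ independent and uniform. Within the bounds of Theorem 1 for $n=1$, and with probability at least $9/10$, we can learn $\hat\alpha$ such that $\alpha-2\varepsilon\le\hat\alpha\le\alpha$ for all but an $\eta$ fraction of $\omega$.*

## 4 Structured models for feasibility estimation

We first treat decisions and parameters alike. Fix $m\ge2$, a normal set $\mathcal G\subseteq[0,1]^m$ and $\delta,\eta\in(0,1/4]$. Put

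$$A=\{u\in[0,1]^m:(u+\delta\mathbf 1)\wedge\mathbf 1\in\mathcal G\},\qquad B=[0,1]^m\setminus\mathcal G,$$

$$\Delta=\delta^{-1}\log(1/\eta),\qquad d=\lceil600\Delta\rceil,\qquad r=\lceil\log_2(2/\delta)\rceil,\qquad\zeta=\eta^5 .$$

A *cell* is a half-open dyadic cube of side $h=2^{-r}\in(\delta/4,\delta/2]$. For $S\subseteq[m]\times[r]$, the Walsh function $\chi_S(u)$ is $-1$ raised to the sum, over $(i,l)\in S$, of the $l$-th binary digit of $u_i$. These functions form an orthonormal basis for the functions that are constant on cells. We write $\hat\psi(S)=\int\psi\chi_S\,d\mu$.

### 4.1 Low-degree witnesses

Let $N_{ij}$, for $i\in[m]$ and $0\le j<r$, be independent Poisson processes of rate one. Define a random upward displacement by $\xi_i(t)=\sum_j2^{-j}N_{ij}(t)$.

**Proposition 1 (Stability under upward jumps).** *Let $b:\mathbb R_+^m\to(0,1]$ be decreasing, with $b(u)=b(u\wedge\mathbf 1)$, and suppose that $\log b$ is $\lambda$-Lipschitz. Then $b_t(u)=\mathbb E\,b(u+\xi(t))$ satisfies*

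$$\int_{[0,1]^m}\frac{b}{b_t}\,d\mu\le e^{6\lambda t}\qquad\text{for all }t\ge0.$$

In high dimension, some coordinates jump across the whole cube almost immediately. The proposition says that, on average, the jumps still cost no more than a displacement of size $6t$. Trading a shift against sparse changes is the idea behind the Margulis–Russo formula (see O'Donnell, 2014). Here we control an exponential moment, in the style of Herbst's argument, and this is why the degree is logarithmic in $1/\eta$.

A jump of size $2^{-j}$ leaves room to erase all digits after the $j$-th. Erasure damps high-degree coefficients and gives the following witness.

**Proposition 2 (Low-degree witness).** *There are a function $\psi:[0,1]^m\to[0,1]$ and a set $J_0\subseteq[m]$ of size at most $N_0=e^{O(\Delta)}$ such that:*

1. *$\psi\le\zeta$ on every cell that meets $B$;*
2. *$\mu(A\cap\{\psi<\eta^2\})\le\eta$;*
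3. *$\sum_{|S|>d}\hat\psi(S)^2\le\zeta^2$ and $\sum_{|S|\le d,\ S\not\subseteq J_0\times[r]}\hat\psi(S)^2\le\zeta^2$.*

*The bound $N_0$ is an explicit function of $\delta$ and $\eta$.*

### 4.2 Training objective

The labels identify $B$, but they do not reveal which feasible examples belong to $A$. We therefore reward acceptance everywhere and penalise it heavily on $B$. If the fitted model missed much of $A$, adding a multiple of the witness would improve it.

**Algorithm 1.** Set $\tau=\zeta/(12N_0)$.

1. Estimate each $c_i=\int_B(u_i-\tfrac12)\,d\mu$ to within $\tau$. Let $J$ contain the coordinates whose estimates are at least $2\tau$.
2. Let $\mathcal P$ be the span of the $\chi_S$ with $S\subseteq J\times[r]$ and $|S|\le d$. Find $p\in\mathcal P$ that minimises, to within $\eta$, the convex loss
$$L(p)=\int(1-p)_+\,d\mu+\frac1\eta\int_Bp_+\,d\mu+\eta^4\|p\|_2 .$$
3. Return $\hat A=\{p\ge1/2\}$.

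Selection by correlation follows O'Donnell and Servedio (2007). One-sided hinge losses appear in reliable learning (Kanade and Thaler, 2014).

**Proposition 3 (Learning a normal set).** *With probability at least $9/10$, Algorithm 1 returns a union of cells with*

$$\mu(\hat A\cap B)\le4\eta,\qquad\mu(A\setminus\hat A)\le18\eta,\qquad|J|\le e^{O(\Delta)} .$$

*It uses $e^{O(\Delta)}\log m+e^{O(\Delta^2)}$ examples and $e^{O(\Delta)}m\log m+e^{O(\Delta^2)}$ time. Its SQ complexity is $m+e^{O(\Delta^2)}$.*

Theorem 1 follows by taking the error in Proposition 3 proportional to the volume of one decision cell.

## 5 Lower bound

The lower bound holds for an easier task than learning a projection. Call a measurable rule $z\mapsto\hat x(z)$ *$(\varepsilon,\eta)$-optimal* if, outside a set of measure at most $\eta$,

$$\hat x(z)\in\mathcal G_z\qquad\text{and}\qquad\sum_i\hat x_i(z)\ge\sum_ix_i\quad\text{for all }x\in\mathcal G_z^\varepsilon .$$

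If $0\in\mathcal G_z$ for all $z$, Theorem 1 supplies such a rule: return the best vertex, or $0$ when there is none.

**Theorem 2 (Optimality of the exponent).** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $n\ge2$, $\varepsilon,\eta\in(0,\varepsilon_0]$ and $k\ge e^{CD}$. Suppose that a randomised SQ algorithm returns an $(\varepsilon,\eta)$-optimal rule, with probability at least $2/3$, for every normal $\mathcal G\subseteq[0,1]^{n+k}$ with non-empty sections. Then its SQ complexity is at least $e^{cD^2}$.*

Under these conditions, and for $k\le e^{D^2}$, the SQ complexity is therefore $e^{\Theta(D^2)}$. At fixed accuracy this is $2^{\Theta(n^2)}$. By comparison, $2^{O(n)}$ chosen constraint evaluations on a grid solve any one instance.

The construction hides $2^w$ disjoint blocks of $w=\Theta(D)$ parameters, as in the tribes function (Ben-Or and Linial, 1985). A valuable decision is feasible whenever all the parameters in one of its blocks are small. Following an idea of Dachman-Soled et al. (2015), we subtract the low-degree trace of the blocks. A small positive bias restores monotonicity, and random terms in the manner of Talagrand (1996) make the labels deterministic.

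**Proposition 4 (Hidden blocks).** *Let $w$ be sufficiently large, $M=2^w$ and $k_0=(2w+w^2)M$. Let $T_1,\dots,T_M$ be uniformly random disjoint $w$-subsets of $[2wM]$. There are a random upward-closed set $\mathcal B\subseteq\{\pm1\}^{k_0}$ and a non-random probability density $W_0$ such that:*

1. *no point of $\mathcal B$ equals $-1$ throughout any block $T_j$;*
2. *$\|W_0-1\|_2\le2^{-w/7}$;*
3. *$\mathbb E\left|\int q\,(1_{\mathcal B}-W_0/16)\,d\mu\right|\le2^{-w^2/50}$ for every fixed $q$ with $|q|\le1$.*

## 6 Conclusion

Under uniform sampling, monotonicity and a small feasibility slack suffice to learn projections in time nearly linear in the number of instance parameters. The remaining cost is $e^{O(D^2)}$, and in the regime of Theorem 2 no SQ method improves its exponent by more than a constant factor.

These are worst-case results with large constants. They concern a convex learner, and do not analyse gradient training of the networks of Rashwan et al. (2026). We do not claim that the number of examples is optimal for learners with unlimited computation. Theorem 2 also does not cover chosen queries, or the sampler of Corollary 1, which scales all coordinates together. Whether a common random scale allows an exponent below $D^2$ is open.

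## A Proofs

We use two standard facts. A $\lambda$-Lipschitz function has $\sum_i|\partial_iF|\le\lambda$ almost everywhere. On the Boolean cube, the Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) gives

$$\sum_{|S|\le d}\hat F(S)^2\le3^d\|F\|_{4/3}^2 . \tag{A.1}$$

### A.1 Proof of stability under upward jumps

*Proof of Proposition 1.* The function $b_t$ inherits all the assumptions on $b$. Hence $a=b/b_t$ has a $2\lambda$-Lipschitz logarithm. Let $Z(t)=\int a\,d\mu$, so that $Z(0)=1$. Since $b$ is bounded away from zero, we may differentiate under the integral. The generator of the jumps gives

$$Z'(t)=\sum_{i=1}^m\sum_{j=0}^{r-1}\int a(u)\left(1-\frac{b_t(u+2^{-j}e_i)}{b_t(u)}\right)d\mu(u).$$

Fix $i$, $j$ and all coordinates except $s=u_i$. Put $s'=\min(s+2^{-j},1)$, so that $b_t(s+2^{-j})=b_t(s')$. The function

$$y\mapsto a(y)\bigl(1-b_t(s')/b_t(y)\bigr),\qquad y\in[s,s'],$$

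vanishes at $s'$. Since $0<b_t(s')\le b_t(y)$, its derivative is bounded in absolute value by $|\partial_ia|+a|\partial_i\log b_t|$. Therefore

$$a(s)\left(1-\frac{b_t(s')}{b_t(s)}\right)\le\int_s^{s'}a\,\bigl(|\partial_i\log a|+|\partial_i\log b_t|\bigr)\,dy .$$

Each $y$ lies in $[s,s']$ for a set of $s$ of length at most $2^{-j}$. Integrating over $u$ and summing over $i$ and $j$ yields

$$Z'(t)\le2\int a\sum_i\bigl(|\partial_i\log a|+|\partial_i\log b_t|\bigr)\,d\mu\le6\lambda Z(t).$$

Thus $Z(t)\le e^{6\lambda t}$. ∎

### A.2 Proof of the low-degree witness

*Proof of Proposition 2.* If $A$ is empty, take $\psi=0$ and $J_0=\emptyset$. Otherwise set $\lambda=10\Delta$, $t=\delta/60$ and

$$b(u)=\exp\bigl(-\lambda\min\{\operatorname{dist}_\infty(u\wedge\mathbf 1,A),\ \delta/2\}\bigr).$$

The set $A$ is normal. If $u\le u'$ and $a\in A$, then $u\wedge a\in A$ and $\|u-u\wedge a\|_\infty\le\|u'-a\|_\infty$. The distance to $A$ is therefore increasing, and Proposition 1 applies to $b$.

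Let $j_i$ be the least $j$ with $N_{ij}(t)>0$, or $\infty$ if there is none. Define a random map $R$ as follows. If $j_i=\infty$, let $R(u)_i=u_i$. Otherwise let $R(u)_i$ be the right endpoint of the dyadic interval of length $2^{-j_i}$ containing $u_i$. Put

$$\psi(u)=\mathbb E\,b(R(u)).$$

Since $u\le R(u)\le u+\xi(t)$, we have $b_t\le\psi\le b$.

*(Infeasible cells.)* Suppose that $u$ shares a cell with $u'\in B$. If $\operatorname{dist}_\infty(u,A)<\delta/2$, then $u'\le(a+\delta\mathbf 1)\wedge\mathbf 1$ for some $a\in A$. This would put $u'$ in $\mathcal G$. Hence $\psi(u)\le b(u)=e^{-\lambda\delta/2}=\zeta$.

*(Eroded set.)* On $A\cap\{\psi<\eta^2\}$ we have $b=1$, and so $b/b_t>\eta^{-2}$. Proposition 1 gives $\int b/b_t\,d\mu\le e^{6\lambda t}=1/\eta$. Markov's inequality proves the second property.

*(Degree.)* The function $b\circ R$ depends on $u_i$ only through its first $j_i$ digits. Its coefficient at $S$ therefore vanishes unless $N_{i,l-1}(t)=0$ for every $(i,l)\in S$. This event has probability $e^{-t|S|}$, so Cauchy–Schwarz gives

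$$\hat\psi(S)^2\le e^{-t|S|}\,\mathbb E\,\widehat{b\circ R}(S)^2 .$$

By Bessel's inequality, the sum over $|S|>d$ is at most $e^{-td}\le\zeta^2$.

*(Relevant coordinates.)* Let $\operatorname{osc}_i(u)$ be the decrease in $b$ when the $i$-th coordinate of $R(u)$ is moved from $0$ to $1$. It depends on neither $u_i$ nor $(N_{ij})_j$. Put $I_i=\mathbb E\int\operatorname{osc}_i\,d\mu$.

If $j_i=\infty$, then $\operatorname{osc}_i=\int_0^1|\partial_i(b\circ R)|\,du_i$. With the other coordinates fixed, $b\circ R$ is $\lambda$-Lipschitz jointly in the coordinates with $j_i=\infty$. Hence $\sum_{i:j_i=\infty}\int\operatorname{osc}_i\,d\mu\le\lambda$. The event $j_i=\infty$ is independent of $\operatorname{osc}_i$ and has probability $e^{-rt}\ge1/3$. Taking expectations gives

$$\sum_iI_i\le3\lambda .$$

Let $\bar\psi=\sum_S\hat\psi(S)\chi_S$ be the cell average of $\psi$. For a digit $(i,l)$, the function $F=\sum_{S\ni(i,l)}\hat\psi(S)\chi_S$ is half the change in $\bar\psi$ when that digit is flipped. Changing $u_i$ changes $b\circ R$ by at most $\operatorname{osc}_i$. Thus $\|F\|_1\le I_i$ and $|F|\le1$, and (A.1) gives

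$$\sum_{S\ni(i,l),\ |S|\le d}\hat\psi(S)^2\le3^dI_i^{3/2}.$$

Set $\kappa=(\zeta^2/(3^{d+1}r\lambda))^2$ and $J_0=\{i:I_i\ge\kappa\}$. The sum of the last bound over $i\notin J_0$ and $l\in[r]$ is at most $r3^d\sqrt\kappa\cdot3\lambda=\zeta^2$. Finally, $|J_0|\le N_0:=3\lambda/\kappa=e^{O(\Delta)}$. ∎

### A.3 Proof of the training guarantee

*Proof of Proposition 3.* Assume for now that the first two steps achieve their stated accuracies.

*(Selection.)* Bessel's inequality gives $12\sum_ic_i^2\le1$. Every selected coordinate has $c_i\ge\tau$, so $|J|\le\tau^{-2}=e^{O(\Delta)}$. Every other coordinate has $c_i\le3\tau$.

Let $E_i$ average over coordinate $i$. A line in direction $i$ meets $B$ in an upper interval, of length $s$ say. On that line, $\int|1_B-E_i1_B|=2s(1-s)$ and $\int_B(u_i-\frac12)=s(1-s)/2$. Hence $\|1_B-E_i1_B\|_1=4c_i$. If $E$ averages over all coordinates in $J_0\setminus J$, telescoping gives

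$$\|1_B-E1_B\|_1\le12\tau N_0=\zeta . \tag{A.2}$$

*(A witness on the selected coordinates.)* For $J'\subseteq[m]$, let $\psi_{J'}$ be the conditional expectation of $\psi$ given the digits in $J'\times[r]$. Proposition 2 gives $\int_B\bar\psi\,d\mu\le\zeta$ and $\|\bar\psi-\psi_{J_0}\|_2\le\sqrt2\,\zeta$. Hence $\int_B\psi_{J_0}\,d\mu\le3\zeta$.

Put $\Psi=\psi_{J\cap J_0}=E\psi_{J_0}$, which takes values in $[0,1]$. Since $E$ is self-adjoint, (A.2) implies

$$\int_B\Psi\,d\mu=\int(E1_B)\,\psi_{J_0}\,d\mu\le4\zeta . \tag{A.3}$$

The functions $\psi$ and $\Psi$ have the same integral over $\{\Psi<\eta^3\}$, and that integral is at most $\eta^3$. Thus $\mu(\psi\ge\eta^2,\ \Psi<\eta^3)\le\eta$, and

$$\mu(A\cap\{\Psi<\eta^3\})\le2\eta . \tag{A.4}$$

The part $p_0$ of $\Psi$ of degree at most $d$ lies in $\mathcal P$. It satisfies $\|p_0\|_2\le1$ and $\|\Psi-p_0\|_2\le\zeta$.

*(Accuracy.)* We have $L(p)\le L(0)+\eta\le2$, which gives $\mu(\hat A\cap B)\le4\eta$.

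Let $a=\mu(p<1/2,\ \Psi\ge\eta^3)$. Adding $\eta^{-3}\Psi$ to $p$ lowers the first term of $L$ by at least $a/2$. By (A.3), it raises the second by at most $4\eta^{-4}\zeta=4\eta$. Replacing $\Psi$ by $p_0$ changes these two terms by at most $(1+\eta^{-1})\eta^{-3}\zeta\le2\eta$ in total. Adding $\eta^{-3}p_0$ raises the norm penalty by at most $\eta$. Near-optimality of $p$ now gives

$$L(p)-\eta\le L(p+\eta^{-3}p_0)\le L(p)-a/2+7\eta .$$

So $a\le16\eta$, and (A.4) yields $\mu(A\setminus\hat A)\le18\eta$.

*(Cost.)* By Hoeffding's inequality, the first step succeeds with probability $19/20$ using $O(\tau^{-2}\log m)$ examples. Alternatively, it uses $m$ queries of tolerance $\tau$. We abort if $|J|>\tau^{-2}$.

The space $\mathcal P$ has dimension $N\le(r|J|+1)^d=e^{O(\Delta^2)}$. In Walsh coefficients, $L$ has a minimiser in the Euclidean ball of radius $\eta^{-4}$, and its subgradients have norm $O(\sqrt N/\eta)$. Apart from the known penalty term, each entry of a subgradient is the expectation of a function of an example that is bounded by $1+1/\eta$.

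Run projected subgradient descent on this ball, estimating each subgradient to Euclidean error $\eta^5/4$. The estimation errors add at most $\eta/2$ to the usual bound for the averaged iterate, so $\mathrm{poly}(N,1/\eta)$ iterations suffice. All the estimates together need $\mathrm{poly}(N,1/\eta)$ fresh examples for success probability $19/20$, or SQ complexity $\mathrm{poly}(N,1/\eta)$. Only the label and the coordinates in $J$ are read. ∎

### A.4 Proof of uniform accuracy over decisions

*Proof of Theorem 1.* Apply Proposition 3 with $m=n+k$ and $\delta=\varepsilon/2$, so that $h\in(\varepsilon/8,\varepsilon/4]$. Use the error parameter $\eta'=\eta h^n/22$, which gives $\Delta=O(D)$. Let $V(z)$ consist of the strictly positive lower corners of those decision cells $X$ with $X\times\{z\}\subseteq\hat A$. The resource bounds follow, and it remains to check (2.1).

Suppose that $P_{V(z)}\not\subseteq\mathcal G_z$. Then some vertex is infeasible, and so is its whole cell. The section of $\hat A\cap B$ at $z$ therefore has volume at least $h^n$. By Fubini's theorem, such $z$ lie in a set of measure at most $4\eta'/h^n$.

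Suppose next that $x\in\mathcal G_z^\varepsilon\setminus P_{V(z)}$. Put $v_i=h(\lfloor x_i/h\rfloor+1)$, and let $X$ be the cell with lower corner $v$. Every $x'\in X$ satisfies

$$x'+\delta\mathbf 1\le x+\varepsilon\mathbf 1\le\mathbf 1,$$

so $X\times\{z\}\subseteq A$. Since $v>x$, we have $v\notin V(z)$. As $\hat A$ is a union of cells, it is disjoint from $X\times\{z\}$. Such $z$ therefore lie in a set of measure at most $18\eta'/h^n$. The two bounds sum to $\eta$. ∎

*Proof of Corollary 1.* Write $\omega(z)=(\mathbf 1+z)/2$, and apply Theorem 1 to the normal set $\{(s,z):s\,\omega(z)\in S\}$. Let $\hat\alpha$ be the largest element of $V(z)\cup\{0\}$. When (2.1) holds, its second inclusion gives $\hat\alpha\le\alpha$.

If $2\varepsilon\le s<\alpha$, then $s\,\omega(z)\in S$. Since $\omega(z^\varepsilon)\le(1+\varepsilon)\omega(z)$, we have $(s-\varepsilon)\,\omega(z^\varepsilon)\le s\,\omega(z)$. Hence $s-2\varepsilon\in\mathcal G_z^\varepsilon$, and the first inclusion gives $\hat\alpha\ge\alpha-2\varepsilon$. ∎

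### A.5 Proof of the hidden-block construction

*Proof of Proposition 4.* Split the bits into $y\in\{\pm1\}^{2wM}$ and an array $y'$ with $w^2$ rows of length $M$. Put $\gamma=2^{-2w/3}$ and $d_0=\lceil w/20\rceil$.

*(One block.)* Let $\sigma=2^{-w}\sum_S(-1)^{|S|}\prod_{i\in S}y_i$ be the indicator of $-\mathbf 1\in\{\pm1\}^w$, and let $\sigma_0$ be its part of degree less than $d_0$. The entropy bound for binomial sums gives

$$|\sigma_0|\le\sigma_0(-\mathbf 1)=:\kappa=2^{-w}\sum_{j<d_0}\binom wj\le2^{-0.7w}\le\gamma/2 .$$

Define

$$\beta(y)=\prod_{i=1}^w(1+\gamma y_i)-a(\sigma-\sigma_0)(y),\qquad a=\frac{(1-\gamma)^w}{1-\kappa}\le1 .$$

Then $\beta$ has mean one and $\beta(-\mathbf 1)=0$. Along an upward edge, the product rises by at least $2\gamma(1-\gamma)^w$, and $-a\sigma$ does not fall. The term $a\sigma_0$ falls by at most $2a\kappa\le2\gamma(1-\gamma)^w$. Thus $\beta$ is increasing, and hence non-negative.

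*(Densities.)* Let $\bar y'_l$ be the mean of row $l$, and set

$$\Phi=\prod_{j=1}^M\beta(y_{T_j})\prod_{i\notin\bigcup_jT_j}(1+\gamma y_i),\qquad\Phi_0=\prod_i(1+\gamma y_i),\qquad\Gamma=\prod_{l=1}^{w^2}(1+\bar y'_l).$$

These are increasing probability densities. Put $W=\Gamma\Phi$ and $W_0=\Gamma\Phi_0$. The second property follows for large $w$ from

$$\int W_0^2\,d\mu=(1+\gamma^2)^{2wM}(1+1/M)^{w^2}=1+O(w2^{-w/3}).$$

We also need a tail bound for $W$. We have $\beta\le1+Y\le e^Y$, where $Y=\prod_{i\le w}(1+\gamma y_i)-1+a\sigma_0$ has mean at most $2^{-w}$ and satisfies $|Y|\le3w\gamma$. Apply Hoeffding's lemma to each independent factor of $W$. For $s=w^2$ this gives

$$\int W^s\,d\mu\le\exp\bigl(s+5s^2w^2\gamma^2M+s^2w^2/M\bigr)\le2e^s .$$

Consequently,

$$\int_{\{W>8\}}W\,d\mu\le8^{1-s}\cdot2e^s\le2^{-w^2}. \tag{A.5}$$

*(Hiding the blocks.)* Fix $q$ with $|q|\le1$. Pass from $W_0$ to $W$ by inserting one block at a time. At step $j$, condition on $T_1,\dots,T_{j-1}$. Integrate those blocks against $\beta$, and integrate $y'$ against $\Gamma$. This leaves a function $q_j$ of at least $wM$ remaining bits. It satisfies $|q_j|\le1$ and does not depend on $T_j$.

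Let $\nu$ be the product measure under which each remaining bit has mean $\gamma$. Step $j$ changes the integral of $q$ by

$$\int q_j(y)\,\varrho(y_{T_j})\,d\nu,\qquad\varrho=-\frac{a(\sigma-\sigma_0)}{\prod_{i\le w}(1+\gamma y_i)} .$$

In $L^2(\nu)$, the function $\varrho$ is orthogonal to all polynomials of degree less than $d_0$. Its squared norm is at most $(1-\gamma)^{-w}2^{-w}\le1$. Expand $q_j$ in the orthonormal product basis of $L^2(\nu)$. The squared change is then at most

$$\sum_{S\subseteq T_j,\ |S|\ge d_0}\hat q_j(S)^2 .$$

A fixed $S$ lies in $T_j$ with conditional probability at most $M^{-|S|}$. The expected absolute change is therefore at most $M^{-d_0/2}$. Summing over the $M$ steps gives

$$\mathbb E\left|\int q\,(W-W_0)\,d\mu\right|\le2^{w-w^2/40}. \tag{A.6}$$

*(Deterministic labels.)* Condition on the blocks. A *transversal* $U$ picks one position in each row of $y'$, and a point *satisfies* $U$ if all these positions hold $+1$. There are $M^{w^2}$ transversals. A given point satisfies $(M/2)^{w^2}\Gamma$ of them. Give each $U$ an independent exponential variable $X_U$ of rate $\vartheta=(2/M)^{w^2}$.

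The function $F(s)=-s^{-1}\log(1-s)$, with $F(0)=1$, is increasing and at most $2$ on $[0,1/2]$. Define

$$\theta=\frac{\Phi}{16}\,F\!\left(\min\left\{\frac W{16},\frac12\right\}\right),\qquad\mathcal B=\{u:X_U<\theta(u)\text{ for some }U\text{ satisfied by }u\}.$$

Since $\theta$ is increasing, $\mathcal B$ is upward closed. Since $\theta$ vanishes wherever $\Phi$ does, the first property holds.

A point belongs to $\mathcal B$ with probability $1-e^{-\theta\Gamma}$. This equals $W/16$ when $W\le8$, and otherwise differs from $W/16$ by at most $W$. By (A.5), the conditional mean of $\int q1_{\mathcal B}\,d\mu$ is within $2^{-w^2}$ of $\int qW/16\,d\mu$.

For the variance, write $\theta_U(u)=\theta(u)1[u\text{ satisfies }U]$. Two points $u,u'$ both avoid $\mathcal B$ with probability $\exp(-\vartheta\sum_U\max\{\theta_U(u),\theta_U(u')\})$. It follows that

$$0\le\operatorname{Cov}(1_{\mathcal B}(u),1_{\mathcal B}(u'))\le\vartheta\sum_U\min\{\theta_U(u),\theta_U(u')\}\le\vartheta\,\Phi(u)\sum_U1[u\text{ and }u'\text{ satisfy }U].$$

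Since $\Phi$ has mean one and does not depend on $y'$, the right-hand side integrates to $\vartheta M^{w^2}4^{-w^2}=2^{-w^2}$. This bounds the conditional variance of $\int q1_{\mathcal B}\,d\mu$. Together with (A.6), the expectation in the third property is at most

$$2^{-w^2/2}+2^{-w^2}+2^{w-w^2/40}\le2^{-w^2/50}. \qquad ∎$$

### A.6 Proof of the lower bound

*Proof of Theorem 2.* Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon_0$, uniformly in the other parameters.

*(Decisions.)* Put $\ell=\lfloor1/(4\varepsilon)\rfloor$ and consider the points $\frac12\mathbf 1+2\varepsilon a$ with $a\in\{0,\dots,\ell-1\}^n$. At least $\ell^{n-1}/n$ of them have the same coordinate sum, say $\Sigma$. At most $2^n\binom{2n}n\le8^n$ integer vectors have $\ell_1$ norm at most $n$. Greedy selection therefore gives points $v^1,\dots,v^K$ of sum $\Sigma$, at pairwise $\ell_1$ distance greater than $2n\varepsilon$, with

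$$\varepsilon^{-n/4}\le\ell^{n-1}/16^n\le K\le\varepsilon^{-n}.$$

The first inequality uses $n\ge2$ and small $\varepsilon$.

Let $w$ be the largest integer for which $\Lambda:=K(1-2\varepsilon)^w\ge5\eta$. Then

$$w=\Theta(D),\qquad5\eta\le\Lambda\le10\eta\le1,\qquad K\le(1-2\varepsilon)^{-w}\le2^{w/100}.$$

*(The random family.)* Take $K$ disjoint groups of $k_0$ parameters. This is possible for large $C$, since $Kk_0=e^{O(D)}$. Encode a parameter as $+1$ if it exceeds $1/2$, and as $-1$ otherwise. Place independent copies $\mathcal B_1,\dots,\mathcal B_K$ of the set in Proposition 4 on these groups, and regard them as sets of instances. Define

$$\mathcal G_z=\{0\}\cup\bigcup_{j:\ z\notin\mathcal B_j}[0,v^j].$$

The set $\mathcal G$ is normal and has non-empty sections. For $x\ne0$, the label of $(x,z)$ is $\prod_{j:\,x\le v^j}1_{\mathcal B_j}(z)$.

*(Reference answers.)* Every query is affine in the label, with slope at most $2$ in absolute value. Define its *reference value* by replacing each $1_{\mathcal B_j}$ in its expectation by $W_0^{(j)}/16$, where $W_0^{(j)}$ is $W_0$ on group $j$. This value does not depend on $\mathcal G$.

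Make the replacements one at a time. The factors on the other groups are non-negative, have integral at most one, and are independent of $\mathcal B_j$. After integrating them out, Proposition 4 applies to group $j$. The true and reference values thus differ by at most $2K2^{-w^2/50}$ in expectation.

Suppose that the algorithm has SQ complexity at most $Q=2^{w^2/200}$. Fix its random seed and run it on the reference values. If it exceeds its budget or gives no output, use the zero rule. This produces at most $Q$ queries and a rule $\hat x$, all independent of $\mathcal G$. By Markov's inequality and a union bound, all the reference answers are valid except with probability $2KQ^22^{-w^2/50}=o(1)$. An oracle that gives the reference value whenever it is valid therefore makes the algorithm return $\hat x$ with probability $1-o(1)$.

*(Where the rule fails.)* The sets $Z_j=\{z:\|\hat x(z)-v^j\|_1\le n\varepsilon\}$ are disjoint. Let $Z$ be their union. If $\hat x(z)$ is feasible and has sum at least $\Sigma-n\varepsilon>0$, then $\hat x(z)\le v^j$ for some $j$ with $z\notin\mathcal B_j$. Hence

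$$\hat x(z)\in\mathcal G_z\ \text{ and }\ \sum_i\hat x_i(z)\ge\Sigma-n\varepsilon\quad\Longrightarrow\quad z\in\bigcup_j(Z_j\setminus\mathcal B_j). \tag{A.7}$$

The condition on the sum holds throughout $Z$. The rule is therefore infeasible on each $Z_j\cap\mathcal B_j$.

For each of the $KM$ hidden blocks $T$, let $Y_T=\{z:z_i\le\frac12-\varepsilon\text{ for all }i\in T\}$, and let $Y$ be the union of these sets. If $T$ belongs to group $j$ and $z\in Y_T$, then $z^\varepsilon\notin\mathcal B_j$, and so $v^j-\varepsilon\mathbf 1\in\mathcal G_z^\varepsilon$. By (A.7), the rule also fails throughout $Y\setminus Z$.

*(Case $\mu(Z)\ge1/50$.)* The sets $Z_j$ are independent of $\mathcal G$. Proposition 4 shows that, with probability $1-o(1)$,

$$\sum_j\mu(Z_j\cap\mathcal B_j)\ge\frac1{16}\sum_j\int_{Z_j}W_0^{(j)}\,d\mu-o(1)\ge\frac{\mu(Z)-K2^{-w/7}}{16}-o(1)>\eta .$$

*(Case $\mu(Z)<1/50$.)* Each $Y_T$ has measure $p=(\frac12-\varepsilon)^w$, and $KMp=\Lambda$. The blocks are disjoint, so

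$$\mu(Y)=1-(1-p)^{KM}\ge1-e^{-\Lambda}\ge\Lambda/2 .$$

Each block is uniformly distributed among the $w$-subsets of $2wM$ coordinates. If $T'$ is an independent copy of $T$, the density $\mathbb E_T1_{Y_T}/p$ has second moment

$$\mathbb E\,(\tfrac12-\varepsilon)^{-|T\cap T'|}\le\mathbb E\,3^{|T\cap T'|}\le\sum_{s=0}^w\binom ws2^s(2M)^{-s}=(1+1/M)^w=1+o(1).$$

It is therefore within $o(1)$ of $1$ in $L^1$. Summing over the blocks gives

$$\mathbb E\,\mu(Y\cap Z)\le\Lambda\bigl(\mu(Z)+o(1)\bigr)\le\Lambda/40 .$$

By Markov's inequality, with probability at least $9/10$ we have $\mu(Y\cap Z)\le\Lambda/4$. In that event $\mu(Y\setminus Z)\ge\Lambda/4>\eta$.

In both cases the algorithm fails with probability at least $9/10-o(1)$ over $\mathcal G$. Averaging over its seed gives a fixed $\mathcal G$ on which it fails with probability greater than $1/3$, a contradiction. Its SQ complexity must therefore exceed $2^{w^2/200}\ge e^{cD^2}$. ∎
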